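# Changes of variables for generalized curvelets. A Beurling–Helson theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each aspect-ratio weight $\tau$, monotone and doubling at fine scales, defines spaces of functions with absolutely summable curvelet decompositions. With the coarse scales merged and smoothness $0<s<1$, we determine the bi-Lipschitz maps of the plane that act on these spaces by composition. The answer consists of two conditions on the bending of straight segments. Non-affine maps occur if and only if $\liminf_{\alpha\to\infty}\alpha\tau(\alpha)^2>0$.

For the classical parabolic curvelets and $-1<s<7/4$, a bi-Lipschitz map acts exactly when it sends lines to curves of uniformly bounded curvature. Such a map need not be $C^{1,1}$. For $1\le s<7/4$, these are the only homeomorphisms that act together with their inverses.

## 1. Curvelets and the bending of segments

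Blanco-Silva [3] replaces the parabolic scaling of Candès and Donoho [7] by an arbitrary aspect-ratio weight $\tau$. At frequency $2^n$ his curvelets have width $w_n=2^{-n}$ and length $\ell_n\asymp 2^{-n}/\tau(2^n)$, and he compares the resulting smoothness spaces with Besov spaces. The Besov spaces $B^s_1(L_1)$, $0<s<1$, are preserved by every bi-Lipschitz change of variables. We ask which of these symmetries survive for a given $\tau$.

For parabolic scaling, invariance under smooth (in some cases $C^2$) diffeomorphisms goes back to Smith [17], Candès and Donoho [7], and Candès and Demanet [6]; see also [8, §6.3] and [13]. It can fail when the spatial and angular exponents differ [10]. Linear changes of variables are studied for more general coverings in [5] and [9]. At the other extreme, the theorem of Beurling and Helson [2] and its extensions [12], [15], [16] admit only affine changes of variables for the Fourier algebra and, among $C^1$ maps, for many modulation spaces. We know of no necessary and sufficient condition for a nonlinear map to preserve a non-Hilbertian curvelet space, even in the parabolic case.

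We give such a condition for the spaces $\mathfrak G^s=\mathfrak G^s_1(L_1)$, the curvelet analogues of the Fourier algebra. Theorem 2.1 states that, for $0<s<1$, a bi-Lipschitz map acts if and only if

- it sends each segment of length $\ell_n$ into a strip of width $O(w_n)$, and
- the bending of the image, summed over all lengths between $w_n$ and $\ell_n$, is $O(w_n)$.

The second condition follows from the first when $\tau$ is a power, but not when $\tau\asymp1/\log\alpha$. For powers $\alpha^{-\kappa}$, $0<\kappa\le1/2$, Theorem 2.2 finds the full range of $s$ up to its endpoints, and removes the bi-Lipschitz hypothesis for automorphisms in the part $s\ge1$ of that range. Proposition 2.3 shows that parabolic curvelets have symmetries outside $C^{1,1}$.

In §1.1 we define the spaces. The geometry is developed in §1.2, and the interaction between distant scales in §1.3. Section 2 contains the characterizations.

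### 1.1. The curvelet spaces

Take smooth real windows $W$ and $V$, supported in $[1/2,2]$ and $[-1,1]$, with $\sum_nW(2^{-n}\rho)^2=\sum_kV(t-k)^2=1$. As in [3], put $\eta_n=\lceil2\pi/\tau(2^n)\rceil$ and $\tau_n=2\pi/\eta_n\le\pi/4$. We assume throughout that
$$\tau_{n+1}\le\tau_n\le M_0\tau_{n+1}\quad(n\ge0),\qquad \tau_n\to0, \tag{1}$$
and we set $w_n=2^{-n}$, $\ell_n=w_n/\tau_n$.

For $n\ge1$ and $1\le k\le\eta_n$, let $D_{nk}$ be the Fourier multiplier with symbol
$$W(2^{-n}|\xi|)^2\,V\big((\arg\xi-k\tau_n)/\tau_n\big)^2,$$
with angles taken modulo $2\pi$. Put $D_n=\sum_kD_{nk}$, $D_0=\mathrm{Id}-\sum_{n\ge1}D_n$ and $S_m=D_0+\dots+D_m$.

**Definition.** Let $[f]_0=\|D_0f\|_1$ and $[f]_n=\sum_k\|D_{nk}f\|_1$. The space $\mathfrak G^s$ consists of the tempered distributions with
$$\|f\|_{\mathfrak G^s}=\sum_{n\ge0}2^{ns}[f]_n<\infty .$$
A homeomorphism $\varphi$ of $\mathbb R^2$ *acts on* $\mathfrak G^s$ if $\|f\circ\varphi\|_{\mathfrak G^s}\le C\|f\|_{\mathfrak G^s}$ for all $f\in\mathcal S(\mathbb R^2)$.

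*Remark 1.1.* We have merged the scales $n\le0$. If $s>0$ and $\sum_{n\le0}2^{ns}/\tau_n<\infty$, then $\mathfrak G^s$ is the intersection of $L_1$ with the space $\mathfrak G^s_1(L_1)$ of [3]. We do not impose the restriction $2^n\tau_n\le1$ of [3, Lemma 2.2]. For parabolic scaling, $\mathfrak G^{3/4}$ is the space of functions whose classical curvelet coefficients are in $\ell_1$; see [4].

Implicit constants may depend on $\tau$, $s$, $\varphi$ and fixed auxiliary functions, but never on scales, locations or directions.

Let $R$ be a rectangle with center $x_0$, unit axis $e$, unit normal $\nu$, half-width $w$ and half-length $L\ge w$. We say that it has size $w\times L$, and write
$$\pi_R(x)=\big((x-x_0)\cdot\nu/w,\ (x-x_0)\cdot e/L\big).$$
We use three kinds of functions adapted to $R$.

- A *bump* is a function $H\circ\pi_R$, with $H$ in a fixed bounded subset of $\mathcal S(\mathbb R^2)$.
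- An *atom of scale $n$* is a bump of size $w_n\times\ell_n$ with spectrum in $\{|\xi|\asymp2^n\}$, or in $\{|\xi|\lesssim1\}$ if $n=0$.
- A *test function of scale $n$* is a bump of size $w_n\times L$, $w_n\le L\le\ell_n$, with $H(u,v)=F(u)G(v)$, where $\widehat F\in C_c^\infty(\mathbb R\setminus\{0\})$ and $\widehat G\in C_c^\infty(\mathbb R)$ are fixed.

**Lemma 1.1.**

(i) *$\|D_nf\|_1\le[f]_n\lesssim\tau_n^{-1}\|D_nf\|_1$.*

(ii) *$D_nf=\int\gamma\,d\mu(\gamma)$ is a superposition of atoms of scale $n$, with total mass $\|\mu\|\lesssim[f]_n/(w_n\ell_n)$.*

(iii) *A test function $a$ of scale $n$ satisfies $\|a\|_{\mathfrak G^s}\lesssim2^{ns}w_n\ell_n$.*

*Proof.* After a rotation, write $\xi=(\zeta_1/w_n,\zeta_2/\ell_n)$. In the variable $\zeta$ the symbols of the $D_{nk}$ form a bounded subset of $C_c^\infty$. Their kernels are therefore $(w_n\ell_n)^{-1}$ times atoms, and this remains true for slightly wider windows.

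Replacing $W^2$ by a window equal to $1$ on its support gives multipliers $\widetilde D_{nk}$, uniformly bounded on $L_1$, with $D_{nk}=\widetilde D_{nk}D_n$. This proves (i). Widening both windows gives kernels $K_{nk}$ with $D_{nk}f=K_{nk}*D_{nk}f$, which proves (ii); the case $n=0$ is the same. In (iii), $\|a\|_1\lesssim w_nL$, and the spectrum of $a$ meets $O(\ell_n/L)$ wedges, all of scale $n+O(1)$. ∎

### 1.2. Bending of segments

Unless stated otherwise, $\varphi$ is a $\Lambda$-bi-Lipschitz homeomorphism of $\mathbb R^2$, and $\psi=\varphi^{-1}$.

#### 1.2.1. The bending modulus

The following is a uniform version of the $\beta$-numbers of Jones [11]. For a segment $I$, set
$$b_\varphi(I)=\min_{\text{lines }\mathsf L}\ \max_{x\in I}\operatorname{dist}(\varphi(x),\mathsf L),\qquad \beta_\varphi(t)=\sup_{|I|\le t}\frac{b_\varphi(I)}{|I|}\le\Lambda .$$
We omit the subscript when it is $\varphi$. Let $\nu_I$ be a unit normal to the chord joining the endpoints of $\varphi(I)$. Angles between normals are taken up to sign.

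**Lemma 1.2.** *Let $J=[x,x']\subset I$ with $|J|\ge c|I|$. If $\varphi(x)$ and $\varphi(x')$ lie within $d$ of a line $\mathsf L$, then $\varphi(I)$ lies within $C(d+b(I))$ of $\mathsf L$. Moreover, $\angle(\nu_I,\nu_J)\le Cb(I)/|I|$. Here $C=C(\Lambda,c)$.*

*Proof.* Since $\operatorname{diam}\varphi(I)\le\Lambda|I|$, we may assume $b(I)\le c|I|/(4\Lambda)$. The projections of $\varphi(x)$ and $\varphi(x')$ on an optimal line are then at least $c|I|/(2\Lambda)$ apart. On that line the signed distance to $\mathsf L$ is affine, and its modulus is at most $d+b(I)$ at both projections. This gives the first claim. For the second, take $\mathsf L$ through $\varphi(x)$ and $\varphi(x')$. ∎

**Lemma 1.3.** *For all $t,\ell>0$, we have $\beta_\varphi(t)\lesssim(1+t/\ell)\beta_\varphi(\ell)$ and $\beta_\varphi(t)\asymp\beta_\psi(t)$.*

*Proof.* Cut a segment $I$ with $|I|\le t$ into $N\le1+2t/\ell$ equal pieces $I_j$ of length at most $\ell/2$. By Lemma 1.2, $\varphi(I_j)$ lies within $C\beta(\ell)|I_j|$ of the line of its chord, and consecutive chords make angles $O(\beta(\ell))$. Every chord thus makes an angle $O(N\beta(\ell))$ with the first, so $b(I)\lesssim N\beta(\ell)|I|$.

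Next let $I=[x,x']$ and $I'=[\varphi(x),\varphi(x')]$. The arc $\psi(I')$ lies within $Cb_\psi(I')$ of the line of $I$, and its projection on that line covers $I$. Hence $\varphi(I)$ lies within $C\Lambda b_\psi(I')$ of $I'$. Therefore $\beta_\varphi(t)\lesssim\beta_\psi(\Lambda t)\lesssim\beta_\psi(t)$, and the roles can be reversed. ∎

#### 1.2.2. Second differences

Write $\Delta^2_yf(x)=f(x+y)-2f(x)+f(x-y)$, and let $\omega(h)=\sup_{|y|\le h}\|\Delta_y^2\varphi\|_\infty$. On a segment $I$, the map $\varphi$ differs from its linear interpolant by at most $\omega(|I|)$. To see this, take a second difference centered at a point of maximal error and reaching the nearest endpoint. Thus
$$\beta(t)\le\sup_{h\le t}\omega(h)/h. \tag{2}$$
The converse has the form of Marchaud's inequality. Its proof is a quantitative use of von Staudt's construction of harmonic conjugates.

**Proposition 1.1.** *For all $h>0$,*
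$$\omega(h)\lesssim h^2\int_h^\infty\beta(t)\,\frac{dt}{t^2}.$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Fix $x$ and a unit vector $e$, and put $g(t)=\varphi(x+te)-\varphi(x)$, so that $|g(t)|\asymp|t|$. We claim that, for fixed distinct nonzero reals with $1/a+1/b=2/c$,
$$\Big|\frac1{g(at)}+\frac1{g(bt)}-\frac2{g(ct)}\Big|\lesssim\frac{\beta(t)}t. \tag{3}$$
By scaling, take $t=1$. We may assume that $\beta=\beta(1)$ is small.

The points $A=x+ae$, $B=x+be$, $O=x$, $Z=x+ce$ form a harmonic quadruple. Fix a complete quadrangle $P_1P_2P_3P_4$, with vertices off their line, such that
$$A\in P_1P_2\cap P_3P_4,\quad B\in P_1P_4\cap P_2P_3,\quad O\in P_1P_3,\quad Z\in P_2P_4 .$$
The images of these eight points have mutual distances $\asymp1$. By Lemma 1.3, collinear points go to points within $O(\beta)$ of a line. By the same lemma applied to $\psi$, non-collinear triples go to triangles of area $\gtrsim1$.

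Project $\varphi(A),\varphi(B),\varphi(O)$ on a line $\mathsf L$ that passes within $O(\beta)$ of them and of $\varphi(Z)$, obtaining $A',B',O'$. Let $P_1'=\varphi(P_1)$, and let $P_2'$ be the projection of $\varphi(P_2)$ on $A'P_1'$. Define successively
$$P_3'=O'P_1'\cap B'P_2',\qquad P_4'=A'P_3'\cap B'P_1',\qquad Z'=P_2'P_4'\cap\mathsf L .$$
At each step the two lines meet at an angle $\gtrsim1$, so every primed point is within $O(\beta)$ of the corresponding image. The primed points form an exact quadrangle configuration. Hence
$$(A'-O')^{-1}+(B'-O')^{-1}=2(Z'-O')^{-1},$$
and (3) follows.

Let $\sigma(t)=1/g(t)+1/g(-t)$. Adding the cases $(a,b,c)=\pm(-1,\frac13,1)$ of (3) gives $|\sigma(t/3)-\sigma(t)|\lesssim\beta(t)/t$. Since $\sigma(t)\to0$ as $t\to\infty$,
$$|\Delta^2_{he}\varphi(x)|=|g(h)g(-h)\sigma(h)|\lesssim h^2\sum_{j\ge1}\frac{\beta(3^jh)}{3^jh}.$$
The right side is nondecreasing in $h$ and is bounded by a multiple of the stated expression. ∎

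#### 1.2.3. The two bending conditions

For a segment $I$ with direction $e$, define the seminorm
$$\mathcal E_n(f,I)=\int_I\int_{w_n}^{\ell_n}|\Delta^2_{he}f(x)|\,\frac{dh}{h^2}\,dx .$$

**Definition.** The *bending conditions* are the following bounds, uniform in $n\ge0$:
$$\beta_\varphi(\ell_n)\lesssim\tau_n, \tag{B1}$$
$$\mathcal E_n(\nu_I\cdot\varphi,I)\lesssim w_n\quad\text{for every segment $I$ of length }\ell_n. \tag{B2}$$

**Lemma 1.4.** *Assume* (B1).

(i) *$\omega(h)\lesssim\tau_nh+h^2/\ell_n$ for $h\le\ell_n$. In particular, $\omega(h)\lesssim\tau_nh$ for $h\le w_n$.*

(ii) *If $|I|=\ell_n$ and $J\subset3I$, then $\angle(\nu_I,\nu_J)\lesssim\tau_n\log(6\ell_n/|J|)$.*

(iii) *If $\sum_{m\ge n}\tau_m\lesssim\tau_n$, then* (B2) *holds.*

*Proof.* For (i), split the integral in Proposition 1.1 at $\ell_n$. For (ii), join both $I$ and $J$ to $3I$ by nested segments, each at least a third of the next, and apply Lemma 1.2.

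For (iii), let $x\in I$ and $J=[x-he,x+he]$. Lemmas 1.2 and 1.3 give $|\nu_J\cdot\Delta^2_{he}\varphi(x)|\lesssim h\beta(h)$. By (ii),
$$|\nu_I\cdot\Delta^2_{he}\varphi(x)|\lesssim h\beta(h)+\tau_n\log(2\ell_n/h)\,\omega(h).$$
By (i), the second term contributes $O(w_n)$ to $\mathcal E_n$. Since $2^{-j}\ell_n\le\ell_{n+j}$, the first contributes at most $C\ell_n\sum_{j\ge0}\tau_{n+j}\lesssim w_n$. ∎

**Lemma 1.5.** *Assume* (B1). *Let $R$ have size $w_n\times\ell_n$, and write $(u,v)=\pi_R\circ\varphi$. Let $I$ have length $\ell_n$ and direction $e$, and suppose $|u|\le\lambda$ on $I$. Then, for $x\in I$ and $0<h\le\ell_n$,*
$$\Delta^2_{he}[H(u,v)](x)=\pm\,\partial_1H(u(x),v(x))\,\frac{\nu_I\cdot\Delta^2_{he}\varphi(x)}{w_n}+O_\lambda\big(\|H\|_{C^2}\,\varepsilon_n(h)\big),$$
*where $\ell_n\int_{cw_n}^{\ell_n}\varepsilon_n(h)h^{-2}dh\lesssim1$ for each fixed $0<c\le1$.*

*Proof.* The normal of $R$ makes an angle $O(\lambda\tau_n)$ with $\nu_I$. Hence both $\Delta^2_{he}v$ and $\Delta^2_{he}u\mp w_n^{-1}\nu_I\cdot\Delta^2_{he}\varphi$ are $O_\lambda(\omega(h)/\ell_n)$. By Lemma 1.4(ii), the first differences of $u$ and $v$ with steps $\pm he$ are $O_\lambda((h/\ell_n)\log(2\ell_n/h))$. Taylor's formula gives the claim with
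$$\varepsilon_n(h)=\omega(h)/\ell_n+(h/\ell_n)^2\log^2(2\ell_n/h).$$
The integral bound follows from Lemma 1.4(i). ∎

### 1.3. Interaction between distant scales

As in Alinhac's paracomposition [1], the passage between distant scales is controlled by the smoothness of the map. Put $\chi_R=(1+|\pi_R|)^{-3}$.

**Lemma 1.6.** *There is $m_0$ such that every atom or test function $a$ of scale $n$, on a rectangle $R$, satisfies*
$$|D_m(a\circ\varphi)|\lesssim2^n\omega(w_m)\,\chi_R\circ\varphi\qquad(m>n+m_0), \tag{4}$$
$$\|S_m(a\circ\varphi)\|_p\lesssim2^n\omega(w_n)\|a\|_p\qquad(m<n-m_0,\ p=1,\infty), \tag{5}$$
$$\|D_m(a\circ\varphi)\|_\infty\lesssim2^{-|m-n|}\qquad(m\ge0). \tag{6}$$

*Proof.* Let $\varphi_h$ be a mollification of $\varphi$ at scale $h$ by an even, nonnegative, compactly supported kernel. Then $|\varphi-\varphi_h|+h^2|D^2\varphi_h|\lesssim\omega(h)$. The affine map $A(y)=\varphi(y_0)+D\varphi_h(y_0)(y-y_0)$ is therefore $\Lambda$-Lipschitz and satisfies
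$$|\varphi(y)-A(y)|\lesssim\omega(h)(1+|y-y_0|/h)^2 .$$
If $\omega(h)/h$ is small, taking $|y-y_0|=h$ shows that $A$ is $2\Lambda$-bi-Lipschitz.

To prove (4) at $x$, take $y_0=x$ and $h=w_m$. For $m_0$ large, $D_m(a\circ A)=0$. Moreover,
$$|a(\varphi(y))-a(A(y))|\lesssim2^n\omega(w_m)(1+2^m|x-y|)^5\chi_R(\varphi(x)).$$
Integrating against the kernel of $D_m$ gives (4).

For (5), write $a=P_n*a$, where $P_n=2^{2n}P(2^n\cdot)$ and $\widehat P\in C_c^\infty(\mathbb R^2\setminus\{0\})$. Then $a\circ\varphi=\int a(z)P_n(\varphi(\cdot)-z)\,dz$. Take $y_0=\psi(z)$ and $h=w_n$. If $2^n\omega(w_n)$ is small, then $S_m$ annihilates $P_n(A(\cdot)-z)$, and
$$|P_n(\varphi(y)-z)-P_n(A(y)-z)|\lesssim2^n\omega(w_n)\,2^{2n}(1+2^n|y-y_0|)^{-6}.$$
Otherwise $P_n(\varphi(y)-z)$ itself obeys this bound. With $k_m(x)=2^{2m}(1+2^m|x|)^{-3}$, both cases give
$$|S_m(a\circ\varphi)(x)|\lesssim2^n\omega(w_n)\int|a(z)|\,k_m(x-\psi(z))\,dz,$$
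which implies (5).

For $m\ge n$, (6) holds because $a\circ\varphi$ is $O(2^n)$-Lipschitz. For $m<n$, we have $|D_m(a\circ\varphi)|\lesssim(k_m*|a|)\circ\varphi\lesssim2^{m-n}$, since the integral of $k_m$ over any line is $O(2^m)$. ∎

## 2. Invariance properties of curvelet spaces

### 2.1. Characterization of the changes of variables

#### 2.1.1. Necessity

Suppose that $\varphi$ acts on $\mathfrak G^s$ for some real $s$. Let $a$ be a test function of scale $n$, and fix $m_1$. By Lemma 1.1 and (1),
$$g:=\sum_{|m-n|\le m_1}D_m(a\circ\varphi)=\int\gamma\,d\mu(\gamma),\qquad\|\mu\|\lesssim1, \tag{7}$$
where the $\gamma$ are atoms of scales $n+O(1)$.

The function $g$ is large along a curve and small away from it. Since the mass in (7) is bounded, some atom follows a fixed proportion of the curve. The next proof continues this contact along the whole curve.

**Lemma 2.1.** *If $\varphi$ acts on $\mathfrak G^s$, there is $C$ such that, for every $n$ and every segment $I$ of length $L\le\ell_n$,*
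$$b_\psi(I)\le Cw_n+\tfrac12L\,\beta_\psi(L).$$

*Proof.* Write $w=w_n$. Since $b_\psi(I)\le\Lambda L$, we may assume that $L/w$ exceeds any fixed constant. Let $R$ have size $w\times L$ and the same center and axis as $I$, and put $(u,v)=\pi_R\circ\varphi$.

Functions with $\widehat F\in C_c^\infty(\mathbb R\setminus\{0\})$ are uniformly dense in $C_0(\mathbb R)$. Choose $F$ close to $1$ on $[-1,1]$ and close to $0$ off $(-2,2)$. Choose $G$ close to $1$ on $[-15\Lambda^2,15\Lambda^2]$. By (6), we can fix $m_1$ so that the function $g$ in (7) satisfies, on $\{|v|\le15\Lambda^2\}$,
$$|g|\ge\tfrac34\ \text{ where }|u|\le1,\qquad|g|\le\tfrac14\ \text{ where }|u|\ge2. \tag{8}$$

*Step 1: a first contact.* Averaging (7) over the points $\psi(z)$, $z\in I$, gives an atom $\gamma_0$ with $\int_I|\gamma_0\circ\psi|\gtrsim L$. Let $e$ be the direction of its axis. Since $\gamma_0$ is bounded and decays away from this axis, there is a set $E\subset I$ of length $\gtrsim L$ such that $\psi(E)$ lies within $O(w)$ of the axis.

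Thicken $E$ by $w$ on both sides, normally to $I$, and let $E^*$ be the image of the resulting set under $\psi$. Then $E^*$ has area $\gtrsim wL$. It lies in $\{|u|\le1,\ |v|\le\frac12\}$, and also in a rectangle of size $O(w)\times O(L)$ parallel to $e$.

By Fubini's theorem, for every $0<\delta\le1$ some segment $J_0$ of direction $e$ and length $\delta L$ meets $E^*$ in a proportion at least $c_1$. The constant $c_1>0$ is independent of $\delta$, and we may take $c_1\le1/(18\Lambda^4)$. Call a segment of direction $e$ and length $\delta L$ *good* if $|u|\le1$ on a proportion at least $c_1$ of it. Thus $J_0$ is good.

*Step 2: the choice of $\delta$.* For an atom $\gamma$ in (7), let $\vartheta$ be $L/w$ times the sine of the angle between its axis and $e$. On a segment of direction $e$ and length $3\delta L$, the oscillation of $\gamma$ is $O(\delta(1+\vartheta))$, and the mean of $|\gamma|$ is $O(1/(\delta\vartheta))$. Its mean oscillation is therefore
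$$O\big(\delta+\min\{\delta\vartheta,(\delta\vartheta)^{-1}\}\big).$$
The sum of this bound over dyadic $\delta\le1$ is bounded independently of $\vartheta$.

Let $\Omega(\delta)$ be the supremum of the mean oscillations of $g$ over all such segments. By (7), $\sum_{j\ge0}\Omega(2^{-j})\lesssim1$. Let $\delta_0$ be a small number depending only on $\Lambda$. There is then a constant $\delta_1>0$, independent of $n$ and $I$, and a value $\delta\in[\delta_1,\delta_0]$ with
$$\Omega(\delta)\le c_1/24.$$
Fix this $\delta$. We may assume $\delta L\ge12\Lambda w$.

*Step 3: continuation.* Let $J$ be good, with $3J\subset\{|v|\le15\Lambda^2\}$. Outside a subset of $3J$ of length at most $c_1\delta L/2$, the function $g$ differs from its mean on $3J$ by less than $1/4$. At one of the remaining points $|u|\le1$. By (8), $|u|<2$ at all of them. In particular, $|u|<2$ on at least half of each segment $J\pm\delta Le$.

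If $|u(x)|<2$, the disc $B(x,3\Lambda w)$ contains a disc of radius $w/\Lambda$ on which $|u|\le1$. Averaging over translations, we find that each of $J\pm\delta Le$ has a good translate by a vector of length at most $3\Lambda w$.

Starting from $J_0$, we obtain in this way good segments $J_j$ for $|j|\le N=\lceil8\Lambda/\delta\rceil$. The iteration is legitimate: all the $3J_j$ stay within $14\Lambda L$ of $E^*$, hence in $\{|v|\le15\Lambda^2\}$.

Choose $x_j\in J_j$ with $|u(x_j)|\le1$, and with $x_0\in E^*$. Let $z_j$ be the projection of $\varphi(x_j)$ on the line of $I$. Then $z_0\in I$ and $|\psi(z_j)-x_j|\le\Lambda w$. Consequently, every $\psi(z_j)$ lies within $O(w/\delta)$ of the line $\mathsf L$ of $J_0$, and
$$|z_{j+1}-z_j|\le3\Lambda\delta L,\qquad|z_i-z_j|\ge\big(\tfrac34|i-j|-2\big)\delta L/\Lambda. \tag{9}$$

*Step 4: conclusion.* We claim that the segments $[z_j,z_{j+1}]$ cover $I$. If not, identify their line with $\mathbb R$ so that $z_j\ge z_0-L$ for all $j$. By (9), both $z_N$ and $z_{-N}$ are at least $z_0+4L$. So there are $i>0>j$ with $z_i$ and $z_j$ within $3\Lambda\delta L$ of $z_0+2L$. The first inequality in (9) gives $i,-j\ge1/(3\Lambda\delta)$. The second then gives
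$$6\Lambda\delta\ge\big(\tfrac1{2\Lambda}-2\delta\big)/\Lambda,$$
which is false for small $\delta_0$.

Apply Lemma 1.2 to $\psi$, the line $\mathsf L$ and each $[z_j,z_{j+1}]$. This yields
$$b_\psi(I)\le Cw/\delta_1+C(\Lambda)\,\delta_0L\,\beta_\psi(L).$$
It remains to take $\delta_0$ with $C(\Lambda)\delta_0\le1/2$. ∎

**Proposition 2.1.** *If a bi-Lipschitz map acts on $\mathfrak G^s$ for some real $s$, it satisfies* (B1) *and* (B2).

*Proof.* Given a segment $I$ of length $L\le\ell_n$, choose $m\ge n$ with $\tau_nL\le w_m<2\tau_nL$. Then $\ell_m\ge L$, and Lemma 2.1 at scale $m$ gives
$$b_\psi(I)/L\le2C\tau_n+\tfrac12\beta_\psi(\ell_n).$$
Taking the supremum over $I$ gives $\beta_\psi(\ell_n)\le4C\tau_n$. Lemma 1.3 now gives (B1).

For (B2), let $|I|=\ell_n$. Take $R$ of size $w_n\times\ell_n$, with normal $\nu_I$, centered at an endpoint of $\varphi(I)$. By (B1) and Lemma 1.2, $|u|,|v|\le\lambda$ on $I$ for a constant $\lambda$. Choose a test function $a$ on $R$ with $|F'|,|G|\ge1$ on $[-\lambda,\lambda]$. By Lemma 1.5, it suffices to prove $\mathcal E_n(a\circ\varphi,I)\lesssim1$.

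Take $m_1=m_0$ in (7). By (4), (5) and Lemma 1.4(i), $\|a\circ\varphi-g\|_\infty\lesssim\tau_n$. Hence
$$\mathcal E_n(a\circ\varphi-g,I)\lesssim\tau_n\ell_n/w_n=1 .$$
The restriction of an atom $\gamma$ to a line has the form $f(t)=H(p+tq)$. The integral $\int_{\mathbb R}\int_0^\infty|\Delta_h^2f|h^{-2}dh\,dt$, which is the seminorm of Meyer's bump algebra [14], is invariant under dilations of $t$. We may thus take $|q|=1$, and the integral is then $O(\|f\|_1+\|f''\|_1)=O(1)$. So $\mathcal E_n(\gamma,I)\lesssim1$, and (7) gives $\mathcal E_n(g,I)\lesssim1$. ∎

#### 2.1.2. Sufficiency

**Proposition 2.2.** *Assume* (B1) *and* (B2). *If $a$ is an atom of scale $n$ and $|m-n|\le m_0$, then $[a\circ\varphi]_m\lesssim w_n\ell_n$.*

*Proof.* Write $w=w_n$ and $\ell=\ell_n$. The case $m=0$ is trivial. We shall not use the spectrum of $a$. By a partition of unity, we may therefore assume $a=H\circ\pi_R$, with $H$ supported in $[-1,1]^2$ and $\|H\|_{C^2}\le1$. Put $f=a\circ\varphi$.

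Consider the line through the preimages of the two ends of the axis of $R$, and let $e$ be its direction. By (B1) and Lemmas 1.2 and 1.3, $\psi(R)$ lies in a rectangle $R'$ of size $O(w)\times O(\ell)$ along this line. Lengthen $R'$ so that it contains the support of $\Delta^2_{he}f$ for all $h\le\ell$, and so that its length is a multiple of $\ell$. Lemma 1.2, applied to $\varphi$ on the axis of $R'$, shows that $|u|\lesssim1$ on $R'$.

Slice $R'$ into segments of length $\ell$ parallel to $e$, and apply Lemma 1.5 and (B2) to each. For any fixed $0<c\le1$, this gives
$$\int_{cw}^\ell\|\Delta^2_{he}f\|_1\frac{dh}{h^2}\lesssim w. \tag{10}$$
In the range $cw\le h\le w$ we have used $\omega(h)\lesssim\tau_nh$ in place of (B2).

Let $\theta_k$ be the central direction of the wedge of $D_{mk}$, and put $\rho_k=|\theta_k\cdot e|$. Fix a large constant $C_0$. There are $O(1)$ indices with $\rho_k<C_0\tau_m$, and they contribute $O(\|f\|_1)=O(w\ell)$.

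For the other indices set $h_k=w_m/(12\rho_k)$, so that $[h_k,2h_k]\subset[cw,\ell]$ for a fixed $c$. If $h\in[h_k,2h_k]$, then $\frac1{48}\le h|\xi\cdot e|\le\frac12$ on the wedge. Choose $q\in C_c^\infty(\mathbb R)$ equal to $(2\cos2\pi t-2)^{-1}$ for $\frac1{48}\le|t|\le\frac12$. The multiplier $q(h\,\xi\cdot e)$ is uniformly bounded on $L_1$ and inverts $\Delta^2_{he}$ on the wedge. Hence
$$\|D_{mk}f\|_1\lesssim\int_{h_k}^{2h_k}\|\Delta^2_{he}f\|_1\frac{dh}h .$$
Each $h$ belongs to $O(\ell/h)$ of these intervals. Summing over $k$ and using (10) completes the proof. ∎

**Theorem 2.1.** *Let $\tau$ satisfy* (1), *and let $0<s<1$. A bi-Lipschitz homeomorphism of $\mathbb R^2$ acts on $\mathfrak G^s$ if and only if it satisfies* (B1) *and* (B2). *If $\sum_{m\ge n}\tau_m\lesssim\tau_n$, condition* (B1) *alone is necessary and sufficient.*

*Proof.* Necessity is Proposition 2.1. For sufficiency, Lemma 1.1(ii) reduces the problem to the bound $\|a\circ\varphi\|_{\mathfrak G^s}\lesssim2^{ns}w_n\ell_n$ for atoms $a$ of scale $n$.

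Proposition 2.2 handles the scales $|m-n|\le m_0$. For the others, Lemma 1.1(i), (4) and (5) give
$$[a\circ\varphi]_m\lesssim\tau_m^{-1}\,2^n\omega(w_{\max(m,n)})\,w_n\ell_n. \tag{11}$$
Since $\omega(w_j)\lesssim\tau_jw_j$, this is $O(\min\{1,2^{n-m}\}w_n\ell_n)$. Multiplying by $2^{ms}$ and summing gives the bound. The last assertion follows from Lemma 1.4(iii). ∎

**Corollary 2.1.1.** *Under the same hypotheses, some non-affine bi-Lipschitz map acts on $\mathfrak G^s$ if and only if $\liminf_n2^n\tau_n^2>0$.*

*Proof.* If $\varphi$ acts, (B1) and Lemma 1.3 give $\beta(t)\lesssim\tau_n+t\,2^n\tau_n^2$ for all $t$ and $n$. If the lower limit is zero, then $\beta\equiv0$. Proposition 1.1 gives $\omega\equiv0$, so $\varphi$ is affine.

If the lower limit is positive, then $\ell_n^2\lesssim w_n$. Every bi-Lipschitz map with $\omega(h)\lesssim h^2$ then satisfies both bending conditions. ∎

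*Remark 2.1.* Condition (B2) cannot be dropped in general. Let $\tau_n\asymp1/(n+1)$, and let $\varphi(x)=(x_1,x_2+U(x_1))$ with
$$U(t)=\sum_{i\ge2}\ \sum_{j=2^i-i}^{2^i}\frac{\cos(2^jt)}{j\,2^j}.$$
The differentiated series converges absolutely, so $\varphi$ is a bi-Lipschitz $C^1$ diffeomorphism. For small $h$ we have $\omega(h)\lesssim h/\log(1/h)$, and (2) gives (B1).

Now take $n=2^i$ and $n-i\le j\le n$. For $2^{-j}\le h\le2^{1-j}$, the Fourier coefficient at $2^j$ shows that the mean of $|\Delta_h^2U|$ is $\gtrsim h/n$. All but $O(1)$ of these ranges lie in $[w_n,\ell_n]$. For horizontal $I$, the second component of $\nu_I$ is bounded away from zero. The average of $\mathcal E_n(\nu_I\cdot\varphi,I)$ over horizontal translates of $I$ is therefore $\gtrsim i\ell_n/n\asymp iw_n$, and (B2) fails.

### 2.2. Power weights

Let $\tau_n\asymp2^{-\kappa n}$. In view of Corollary 2.1.1, we take $0<\kappa\le1/2$. Put $r=1/(1-\kappa)\in(1,2]$, so that $\ell_n\asymp2^{-n/r}$ and $\kappa r=r-1$. Then (B1) describes the class
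$$\Gamma_r=\{\varphi\text{ bi-Lipschitz}:\ \beta_\varphi(t)\lesssim t^{r-1}\}.$$
It is closed under inversion by Lemma 1.3, and its members satisfy (B2) by Lemma 1.4(iii).

**Proposition 2.3.** *Let $\varphi$ be bi-Lipschitz.*

(i) *For $r<2$, $\varphi\in\Gamma_r$ if and only if $D\varphi\in\operatorname{Lip}(r-1)$.*

(ii) *$\varphi\in\Gamma_2$ if and only if it sends lines to $C^{1,1}$ curves of uniformly bounded curvature. This holds if $D\varphi$ is Lipschitz, but $\Gamma_2$ also contains maps that are not locally $C^{1,1}$.*

*Proof.* For $r<2$, (2) and Proposition 1.1 show that $\varphi\in\Gamma_r$ is equivalent to $\omega(h)\lesssim h^r$. This is the classical description of $D\varphi\in\operatorname{Lip}(r-1)$.

In (ii), bounded curvature gives $b(I)\lesssim|I|^2$, and so does a Lipschitz derivative. Conversely, suppose $\beta(t)\lesssim t$. Summing the angles from Lemma 1.2 along nested segments gives $\angle(\nu_J,\nu_I)\lesssim|I|$ for all $J\subset I$. For short $I$, the arc $\varphi(I)$ is therefore a graph whose difference quotients within any interval of length $t$ differ by $O(t)$. Its slope is thus uniformly Lipschitz.

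For the example, take $\chi\in C_c^\infty$ equal to $1$ near the origin, and set
$$\varphi(x)=(1+p(x))\,x,\qquad p(x)=\epsilon\,\chi(x)\,x_1\log|x|.$$
For small $\epsilon>0$ this is a bi-Lipschitz $C^1$ diffeomorphism. It preserves the lines through the origin. Along any other line, with direction $e$, the image curve $c$ has $|c'|\asymp1$ and
$$c'\wedge c''=\big((1+p)\,\partial_e^2p-2(\partial_ep)^2\big)\,e\wedge x .$$
This is uniformly bounded, because $p$ has compact support, $|\partial_e^2p|\lesssim1/|x|$ and $|\partial_ep|\lesssim1+|\log|x||$. However, $\partial_1^2\varphi_1(x_1,0)=\epsilon(2\log|x_1|+3)$ near the origin. ∎

**Theorem 2.2.** *Let $\tau_n\asymp2^{-\kappa n}$, $0<\kappa\le1/2$, and $r=1/(1-\kappa)$.*

(i) *For $1-r<s<r-\kappa/2$, a bi-Lipschitz map acts on $\mathfrak G^s$ if and only if it belongs to $\Gamma_r$.*

(ii) *For $s<1-r$ or $s>r-\kappa/2$, some member of $\Gamma_r$ does not act.*

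(iii) *For $1\le s<r-\kappa/2$, an arbitrary homeomorphism $\varphi$ and its inverse both act on $\mathfrak G^s$ if and only if $\varphi\in\Gamma_r$.*

*Proof.* (i) By Propositions 2.1 and 2.2, it only remains to sum the quantities
$$A_{mn}=2^{(m-n)s}[a\circ\varphi]_m/(w_n\ell_n)$$
over $|m-n|>m_0$, for atoms $a$ of scale $n$. Proposition 1.1 gives $\omega(w_j)\lesssim2^{-j\rho}$ for every $\rho<r$. Take $\rho$ close to $r$; in particular, $\rho>1+\kappa$. For $m<n-m_0$, (11) gives
$$A_{mn}\lesssim2^{-(n-m)(s+\rho-1)}.$$

For $m>n+m_0$ and $m\ge rn$, the factor $\tau_m^{-1}$ in (11) can be replaced by $\tau_m^{-1/2}$. Let $f$ be supported in a square $Q$ of side $\ell_m$ and center $x_Q$. The symbols of the $\widetilde D_{mk}$ have bounded overlap, and their derivatives of order $j$ are $O(\ell_m^j)$. By Cauchy–Schwarz and Plancherel,
$$\sum_k\|\widetilde D_{mk}f\|_1\lesssim\tau_m^{-1/2}\ell_m\Big(\sum_k\big\|(1+|x-x_Q|^2/\ell_m^2)\widetilde D_{mk}f\big\|_2^2\Big)^{1/2}\lesssim\tau_m^{-1/2}|Q|\,\|f\|_\infty .$$
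Apply this to the restrictions of $D_m(a\circ\varphi)$ to the squares of a grid. Since $\ell_m\lesssim w_n$, the majorant in (4) varies by a bounded factor on each square, and the improvement follows.

For $n<m<rn$, the remaining factor $\tau_m^{-1/2}$ is $O(2^{n(r-1)/2})$. Thus, for every $m>n+m_0$,
$$A_{mn}\lesssim2^{-(m-n)(\rho-\kappa/2-s)}\;2^{n(1+\kappa/2-\rho+(r-1)/2)}.$$
Since $r-1>\kappa$, the last factor is at most $1$ when $\rho$ is close to $r$. Both sums over $m$ are then bounded uniformly in $n$.

(ii) Suppose that every member of $\Gamma_r$ acts. Let $Y$ be the Banach space of real functions $U$ supported in the closed unit disc with $\nabla U\in\operatorname{Lip}(r-1)$. For small $\epsilon$, the map $\varphi=\mathrm{id}+(0,\epsilon U)$ is in $\Gamma_r$. If $f\in C_c^\infty$ equals $x_2$ on the disc, then $f\circ\varphi-f=\epsilon U$. By the closed graph theorem, $Y$ embeds continuously in $\mathfrak G^s$.

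Take a real $\zeta\in C_c^\infty$ of small support with $\widehat\zeta\ne0$ on $\{|\xi|\le2\}$. Put $\zeta_z=\zeta(2^m\cdot-z)$ for $z\in\mathbb Z^2$, $|z|\le2^{m-1}$. The functions $U=2^{-mr}\sum_z\pm\zeta_z$ are bounded in $Y$. Each $D_{mk}\zeta_z$ is $\tau_m$ times an atom centered at $2^{-m}z$. Hence $T=(\sum_z|D_{mk}\zeta_z|^2)^{1/2}$ satisfies $T\lesssim\tau_m^{1/2}$, while $\int T^2\asymp\tau_m$ by Plancherel. So $\int T\gtrsim\tau_m^{1/2}$. By Khintchine's inequality, some choice of signs gives $[U]_m\gtrsim2^{-mr}\tau_m^{-1/2}$. Therefore $s\le r-\kappa/2$.

Next, define $\varphi\in\Gamma_r$ by $\varphi^{-1}(x)=(x_1+U(x_1),x_2)$, where
$$U'(t)=\epsilon\sum_{j\ge1}j^{-2}2^{-j(r-1)}\cos(2\pi2^jt).$$
Let $f=\chi e^{2\pi i2^jx_1}$, with $\chi\in\mathcal S$, $\int\chi=1$ and $\operatorname{supp}\widehat\chi\subset B(0,\frac12)$. Its spectrum meets $O(1)$ wedges, so
$$j^{-2}2^{-j(r-1)}\asymp\Big|\int f\circ\varphi\Big|\le\|f\circ\varphi\|_{\mathfrak G^s}\lesssim2^{js}.$$
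Therefore $s\ge1-r$.

(iii) By (i), it suffices to show that $\varphi$ is bi-Lipschitz when $\varphi$ and $\varphi^{-1}$ both act. Note that $1\le s<2$. Splitting $\sum_n2^n\|D_ng\|_1$ at the optimal scale gives
$$\|\nabla g\|_1\lesssim\|g\|_1^{1-1/s}\|g\|_{\mathfrak G^s}^{1/s}.$$
In particular, $\varphi\in W^{1,1}_{\rm loc}$.

For $0\le\chi\in C_c^\infty$, put $f_n=\chi e^{2\pi i2^nx_j}$. Split $\chi$ smoothly at frequency $1/\ell_n\asymp2^{n/r}$. After modulation, the low part meets $O(1)$ wedges and the high part tends to zero in $\mathcal S$. Hence $\limsup_n2^{-ns}\|f_n\|_{\mathfrak G^s}\lesssim\|\chi\|_1$. Also $|\nabla(f_n\circ\varphi)|\ge2^n(\chi\circ\varphi)|\nabla\varphi_j|$. It follows that, uniformly in $\chi$,
$$\int(\chi\circ\varphi)|D\varphi|\lesssim\Big(\int\chi\circ\varphi\Big)^{1-1/s}\Big(\int\chi\Big)^{1/s}. \tag{12}$$

Fix $z$, and let $d(t)=t^{-2}|\varphi^{-1}(B(z,t))|$. Take a standard cutoff $\zeta$ between $B(z,t/4)$ and $B(z,t/2)$, and a cutoff $\chi$ between $B(z,t/2)$ and $B(z,t)$. Sobolev's inequality gives
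$$\|\zeta\circ\varphi\|_2\lesssim t^{-1}\int(\chi\circ\varphi)|D\varphi|.$$
With (12), this yields $d(t/4)\le Cd(t)^{2-2/s}$. The exponent is less than $1$, so $\limsup_{t\to0}d(t)$ is bounded independently of $z$.

The Radon measure $E\mapsto|\varphi^{-1}(E)|$ thus has uniformly bounded upper density at every point, and so $|\varphi^{-1}(E)|\lesssim|E|$. The same argument for $\varphi^{-1}$ gives $\int\chi\lesssim\int\chi\circ\varphi$. In (12), let $\chi$ increase to the indicator of $\varphi(B)$, for an open disc $B$. We obtain $\int_B|D\varphi|\lesssim|B|$, so $\varphi$ is Lipschitz. By symmetry, so is $\varphi^{-1}$. ∎

For parabolic curvelets, $\kappa=1/2$ and $r=2$, and the ranges in (i) and (iii) are $-1<s<7/4$ and $1\le s<7/4$. The endpoints $s=1-r$ and $s=r-\kappa/2$, and the spaces $\mathfrak G^s_q(L_p)$ with $(p,q)\ne(1,1)$, are not treated here.
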